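# Classification Accuracy at and beyond the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The spike of the squared loss at the interpolation threshold is known to be universal. A large loss does not imply a poor classifier, however, and accuracy in this regime has been analyzed only for special data models. We ask whether any choice of features can protect it, and answer without distributional assumptions. Consider least squares with $m$ arbitrary features of full rank on $n$ points, $s$ of which have random labels. At $m=n$, binary test accuracy is within $(s+1)^{-1/2}$ of chance in root mean square, however many labels are clean. With more classes, almost all leave-one-out predictions at the threshold fall into just two of them. Binary accuracy is forced to chance throughout the window $|m-n|=o(s)$, and this window is sharp. Finally, at any fixed noise level, an interpolating classifier can be consistent with $(2+o(1))n$ features but not with $(2-\varepsilon)n$.

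## 1 Introduction

Classifiers are often trained with the squared loss but judged by their accuracy. Bachmann et al. (2022) gave closed forms for the leave-one-out (LOO) version of both quantities, including the case of partly randomized labels. They tracked both along the double descent curve, and proved that the LOO loss diverges at the interpolation threshold when the kernel eigenvectors are Haar distributed.

This says nothing about accuracy, since a huge prediction may have the right sign. Moreover, the Haar assumption leaves out features that are aligned with the task, such as pre-trained ones. It is therefore natural to ask: *can good features keep a classifier accurate at the threshold, and if not, how much width does it need to recover?*

We answer both questions for arbitrary feature maps and distributions:

- At the threshold, binary test accuracy falls to chance. For $C$ classes, the LOO predictions collapse onto two classes, and the LOO accuracy is about $1/C$ if the classes are balanced.
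- The width of this valley is set by the number $s$ of random labels. For $1\le k=|m-n|\le s$, the best possible advantage over chance has order $\sqrt{k/s}$, up to a factor $\sqrt{\log(es/k)}$.
- Benign overfitting for binary classification has a sharp threshold at $m/n=2$, whatever the noise level.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 lists what remains open. The proofs are in the appendix.

## 2 Related Work

The strongest distribution-free results we know concern the squared loss. Building on Mourtada (2022), Holzmüller (2021) showed that noise of variance $\sigma^2$ causes an expected excess loss of at least $\sigma^2\min(m,n)/(|m-n|+1)$. Extending Muthukumar et al. (2020), Ghosh & Belkin (2022) gave a bound for all overfitting linear predictors, which equals $\sigma^2n/m$ for interpolators. Consistent interpolation in regression thus needs $m/n\to\infty$. These bounds do not transfer to accuracy, as classification can succeed where regression fails (Muthukumar et al., 2021).

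The dip in accuracy has been computed for Gaussian or independent features (Opper et al., 1990; Raudys & Duin, 1998; Kini & Thrampoulidis, 2020). Wen et al. (2022) showed that max-margin classifiers overfit harmfully on noisy Gaussian mixtures when $m=O(n)$. Our bounds cover every feature map and every interpolator of the labels.

The closest geometric work is by Devroye & King (2011), who show that a hyperplane through $d$ random members of a generic point set in $\mathbb R^d$ nearly halves it. Their tail bound uses Wagner (2006). Our inequality (2) is a weighted form of their balance lemma, and our proof of it is the anticommutation relation behind Pauli's exclusion principle.

We borrow several other tools:

- Lemma B.2 is the optimal-vertex argument for the upper bound theorem (McMullen, 1970; Seidel, 1995). Its least-squares analogue in Appendix A.2 is a form of the bijection of Stickney & Watson (1978).
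- Lemma B.3 is the bound of Clarkson & Shor (1989), with explicit dependence on the dimension.
- Shrinking a convex body towards a good point is familiar from Blum & Kalai (1999).
- The double roots in Proposition 4.5 come from the neighborliness of cyclic polytopes (Gale, 1963).

## 3 Setting and Background

### 3.1 Least Squares with Random Labels

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,C\}$, where $\mathcal X$ is a Borel subset of a Euclidean space. Write $\pi_c=\mathbb P(y=c)$. For $i\le s$, where $1\le s\le n$, the training label $\tilde y_i$ is uniform and independent of everything else. For $i>s$ we set $\tilde y_i=y_i$. Let $\tilde Y_i$ be the one-hot encoding of $\tilde y_i$.

The **feature map** $\phi:\mathcal X\to\mathbb R^m$ is any measurable function. It may depend on $\mathcal D$, $n$ and $s$, but not on the sample. Let $\Phi\in\mathbb R^{n\times m}$ have rows $\phi(x_i)^T$, let $K=\Phi\Phi^T$, and define the event

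$$\mathcal R=\{\operatorname{rank}K=\min(m,n)\}.$$

This event is almost sure for many random feature models (Holzmüller, 2021), but we do not assume so.

A **rule** outputs a model $\hat f$ that is linear in $\phi$, as a measurable function of the sample. It may use knowledge of $\mathcal D$. A **least-squares rule** outputs a minimizer of the squared training loss, for example the minimum-norm solution $K_x^TK^\dagger\tilde Y$. A model **interpolates** if this loss is zero.

The **accuracy** $A(f)$ is the probability that the largest output of $f(x)$ is at the clean label $y$. Ties are broken arbitrarily. For $C=2$ we use labels $\pm1$ and a scalar $f$, the difference of the two outputs. We set $\operatorname{sgn}0=0$.

### 3.2 Leave-one-out Accuracy

Let $\hat f^{-i}$ be the minimum-norm solution trained without point $i$. As in Proposition 4.1 of Bachmann et al. (2022), $A_{\rm LOO}$ is the fraction of indices $i$ for which $\hat f^{-i}(x_i)$ predicts the clean label $y_i$. Since these models see $n-1$ points, their threshold is $m=n-1$.

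## 4 Accuracy as a Function of Width

### 4.1 At the Threshold

**Intuition.** At the threshold, the sign of a test residual is the sign of a determinant, up to a factor that depends only on the training set. This determinant is antisymmetric in the test point and the randomized training points. Antisymmetry forces the residual to be positive on about half of any fixed set.

Applied to points whose random label is wrong, this gives $y\hat f(x)<-1$ half of the time. Applied to points whose random label is right, it gives $y\hat f(x)>1$ half of the time. Both groups have the same law of $(x,y)$, so the accuracy is one half.

**Theorem 4.1.** *For every $\mathcal D$ and $\phi$, the following hold.*

*(a) If $C=2$ and $m=n$, the least-squares solution satisfies*

$$\mathbb E\Big[\mathbf 1_{\mathcal R}\big(A(\hat f)-\tfrac12\big)^2\Big]\le\frac1{s+1}.$$

*(b) Let $C\ge2$ and $m=n-1$, and let $\mathcal R'$ be the event that any $n-1$ rows of $\Phi$ are linearly independent. There are sample-dependent classes $a,b$ such that, with $\theta$ the fraction of LOO predictions outside $\{a,b\}$,*

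$$\mathbb E[\mathbf 1_{\mathcal R'}\theta]\le\frac{C^{5/2}}{\sqrt s},\qquad \mathbb E\Big[\mathbf 1_{\mathcal R'}\Big|A_{\rm LOO}-\frac{\pi_a+\pi_b}2\Big|\Big]\le\frac{2C^{5/2}}{\sqrt s}.$$

The bounds do not involve $n$. They hold even if the clean label is one of the features.

### 4.2 Width of the Valley

For $m>n$ there are many interpolators, and one might hope to select an accurate one. Near the threshold, even a rule that knows $\mathcal D$ cannot do so.

**Theorem 4.2.** *Let $C=2$ and $1\le k=|m-n|\le s$. For every $\mathcal D$, $\phi$ and least-squares rule,*

$$\mathbb E\Big[\mathbf 1_{\mathcal R}\big(A(\hat f)-\tfrac12\big)^2\Big]\le400\,\frac ks\log\frac{es}k.$$

**Proposition 4.3.** *Let $C=2$, $s\le n/4$ and $k=|m-n|\ge2$. There are $\mathcal D$ and $\phi$ with $\mathbb P(\mathcal R)=1$ for which the minimum-norm solution satisfies*

$$\mathbb E A(\hat f)\ge\tfrac12+c_0\min\big(1,\sqrt{k/s}\big),$$

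*where $c_0>0$ is universal. In these examples $\mathbb EA(\hat f)\to1$ as $k/s\to\infty$.*

Thus, when $s\to\infty$ with $s\le n/4$, all full-rank models are driven to chance if and only if $|m-n|=o(s)$.

### 4.3 Benign Overfitting

Now let a fixed fraction of the labels be random. The next result shows that beating chance is possible well before consistency is.

**Intuition.** Suppose $\hat f$ interpolates and almost always agrees with a classifier $y^*$. Then $1+y^*\hat f$ is at least $1$ almost everywhere, is bounded on the training set, and vanishes at the wrong labels. If $m<2n$, nonnegative functions in the model that are bounded on most of the training set must, on average, be bounded on a constant fraction of the input space. There, a volume argument locates the dips using only $O(m)$ bits. This is too few to locate order $n$ arbitrarily narrow dips at random positions.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $C=2$, $n\ge n_0$, $s\ge\varepsilon n$ and $m\le(2-\varepsilon)n$. For every $\mathcal D$, $\phi$, rule $\hat f$ and fixed classifier $y^*:\mathcal X\to\{\pm1\}$,*

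$$\mathbb P\Big(\hat f\text{ interpolates and }\ \mathbb P_x\big(y^*(x)\hat f(x)<0\big)\le\delta\Big)\le e^{-\delta n}.$$

No rank condition is needed. Taking $y^*$ to be the Bayes classifier shows that no interpolating rule is consistent for any $\mathcal D$ with $\mathbb E[y\mid x]\ne0$ almost surely. The constant $2$ is optimal.

**Proposition 4.5.** *Let $C=2$, $m-2n\to\infty$ and $\limsup s/n<1$. There are feature maps and a rule, neither depending on $\mathcal D$, with the following property. Whenever the law of $x$ has no atoms, $\hat f$ interpolates almost surely for all large $n$, and $\mathbb EA(\hat f)$ converges to the Bayes accuracy.*

**Remark.** We have $\mathbb EA_{\rm LOO}=\frac1n\sum_i\mathbb EA(\hat f^{-i})$. So if the features have full rank almost surely, Theorems 4.2 and 4.4, applied to $n-1$ points, also bound the expected LOO accuracy.

## 5 Conclusion

No choice of full-rank features removes the dip in accuracy at the interpolation threshold. Under label noise, binary accuracy falls to chance over a window set by the number of random labels, and interpolators can recover fully only at twice the threshold width.

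Several points remain open. We do not know whether the logarithm in Theorem 4.2 is necessary. Our $\delta$ in Theorem 4.4 is doubly exponentially small in $1/\varepsilon$. Away from the threshold we treated only two classes. Finally, the rule in Proposition 4.5 is not the minimum-norm solution, which may need more width.

## A Omitted Proofs

Let $\nu$ be the law of a randomized point $z=(x,y,\tilde y)$. For $C=2$ put

$$h_+=y\,\mathbf 1\{\tilde y=-y\},\qquad h_-=y\,\mathbf 1\{\tilde y=y\}.$$

### A.1 Proof of Theorem 4.1

Let $m=n$ and assign a real target $t(z)$ to every point. On $\mathcal R$, let $g$ be the scalar model that interpolates these targets. For $h\in L^2(\nu)$ put

$$T_h=\int h(z)\operatorname{sgn}\big(g(x)-t(z)\big)\,d\nu(z).\tag{1}$$

Condition on the clean points. Form the $(n+1)\times(n+1)$ matrix with rows $(\phi(x)^T,t)$, listing the clean points and then $z_1,\dots,z_{s+1}$. Here $z_1,\dots,z_s$ are the randomized training points and $z_{s+1}\sim\nu$ is fresh.

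The sign $F(z_1,\dots,z_{s+1})$ of its determinant is antisymmetric. On $\mathcal R$, the Schur complement formula shows that $F$ is the sign of the residual at $z_{s+1}$, times a sign that depends only on the training set. Lemma B.1 with $q=s+1$ gives

$$\mathbb E[\mathbf 1_{\mathcal R}T_h^2]\le\frac{\|h\|_2^2}{s+1}.\tag{2}$$

This also holds for $s=0$.

**(a)** For $t=\tilde y$ we have $T_{h_\pm}=\frac12\mathbb E_{x,y}\operatorname{sgn}(y\hat f(x)\pm1)$. Hence

$$T_{h_-}\le A(\hat f)-\tfrac12\le T_{h_+},$$

and so $(A-\frac12)^2\le T_{h_+}^2+T_{h_-}^2$. Since $\|h_\pm\|_2^2=\frac12$, the claim follows from (2).

**(b)** Let $v_i=(-1)^i\det\Phi_{-i}$, where $\Phi_{-i}$ omits row $i$. Then $v^T\Phi=0$, and on $\mathcal R'$ no $v_i$ vanishes. From $\sum_jv_j\hat f^{-i}(x_j)=0$ we get

$$\hat f^{-i}(x_i)=\tilde Y_i-u/v_i,\qquad u=\sum_jv_j\tilde Y_j.$$

This is the corank-one case of Corollary 3.3 in Bachmann et al. (2022). Choose $a\in\arg\min_c u_c$ and $b\in\arg\max_cu_c$.

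Call $i$ *regular* if any two coordinates of $\hat f^{-i}(x_i)$ differ by more than $1$. The coordinates of $\tilde Y_i$ differ by at most $1$. So for regular $i$, the vectors $\hat f^{-i}(x_i)$ and $-u/v_i$ have their coordinates in the same strict order. The prediction is then $a$ if $v_i>0$ and $b$ if $v_i<0$.

For classes $c\ne c'$, the model $g=\hat f^{-i}_c-\hat f^{-i}_{c'}$ interpolates $t=\mathbf 1\{\tilde y=c\}-\mathbf 1\{\tilde y=c'\}$ on $m$ points, at least $s-1$ of them randomized. Taking $h=-t$ in (1) gives $\|h\|_2^2=2/C$ and

$$C\,T_h=\mathbb E_x[\operatorname{sgn}(g+1)-\operatorname{sgn}(g-1)]\ge\mathbb P_x(|g|\le1).$$

Since $x_i$ is independent of the other points, (2) yields $\mathbb P(\mathcal R',\,|g(x_i)|\le1)\le\sqrt{2C/s}$. Summing over pairs of classes, the fraction $\theta'\ge\theta$ of irregular indices satisfies $\mathbb E[\mathbf 1_{\mathcal R'}\theta']\le C^{5/2}/\sqrt s$.

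Let $\hat\pi_c=\frac1n\sum_i\mathbf 1\{y_i=c\}$ and $Z_c=\frac1n\sum_i\mathbf 1\{y_i=c\}\operatorname{sgn}v_i$. On $\mathcal R'$,

$$\Big|A_{\rm LOO}-\frac{\hat\pi_a+\hat\pi_b}2-\frac{Z_a-Z_b}2\Big|\le\theta'.$$

Apply Lemma B.1 to the i.i.d. pairs $(x_i,y_i)$, with $q=n-1$, $F$ the sign of the feature determinant, and $h=\mathbf 1\{y=c\}$. It gives $\mathbb EZ_c^2\le\pi_c/n$. Thus $\mathbb E\|Z\|_2\le n^{-1/2}$, and likewise $\mathbb E\|\hat\pi-\pi\|_2\le n^{-1/2}$. As $2/\sqrt n\le C^{5/2}/\sqrt s$, the claim follows. ∎

### A.2 Proof of Theorem 4.2

The case $k=s$ is trivial, so let $k<s$. Put $\Lambda=k\log(es/k)$, and note that $\Lambda\ge\max(k,1+\log s)$.

**Step 1: a finite pool.** Draw $N=2s$ points from $\nu$. Use a uniformly random $s$-subset $S\subset[N]$ as the randomized part of the training set. Let $\beta_S$ be the coefficient vector returned by the rule, and let $r_i(\beta)=\langle\phi(x_i),\beta\rangle-\tilde y_i$ be the residual at pool point $i$.

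For $h\in\{h_+,-h_-\}$ write $h_i=h(z_i)$ and define

$$G_0(S)=\sum_{i\notin S}|h_i|\big(2\cdot\mathbf 1\{h_ir_i(\beta_S)>0\}-1\big).$$

Given the training set, the mean of $G_0/s$ is

- $\mathbb P_{x,y}(y\hat f>-1)-\frac12\ge A-\frac12$ for $h=h_+$;
- $\mathbb P_{x,y}(y\hat f<1)-\frac12\ge\frac12-A$ for $h=-h_-$.

By Jensen's inequality, it suffices to show $\mathbb E[\mathbf 1_{\mathcal R}(G_0)_+^2]\le200s\Lambda$ in both cases. We prove this for fixed clean points and a fixed pool. From now on, $S$ ranges over the sets for which $\mathcal R$ holds.

**Step 2: general position.** Perturb all feature vectors and the pool targets slightly and generically, keeping the $h_i$ fixed. By full rank, each $\beta_S$ has a nearby least-squares solution of the perturbed problem, which we again call $\beta_S$. There are finitely many $S$, so all strict residual signs survive. The original $G_0(S)$ is therefore at most the perturbed quantity

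$$G(S)=\sum_{i\notin S}h_i\operatorname{sgn}r_i(\beta_S).$$

Any $m$ feature vectors are now independent. The vectors $\beta$ that interpolate the clean points form an affine space of dimension $d=m-n+s=s\pm k$. On this space the $r_i$ are in general position in the sense of Lemma B.2. Denote their linear parts on it by $\psi_i$.

With $\omega$ and $\sigma(B)$ as in that lemma, put

$$P(B)=\sum_{i\notin B}h_i\sigma_i(B),\qquad D(B)=\sum_{i\in B}h_i\sigma_i(B).$$

Replacing $\omega$ by $-\omega$ preserves $P$ and negates $D$. For $\lambda\ge0$, Hoeffding's inequality shows that at most $H_\lambda=2^{N+1}e^{-\lambda^2/(4s)}$ sign vectors satisfy $|\sum_ih_i\sigma_i|\ge\lambda$. Injectivity for $\omega$ and for $-\omega$ gives

$$\#\{B:|P(B)|+|D(B)|\ge\lambda\}\le2H_\lambda.\tag{3}$$

**Step 3: the case $m>n$.** Here $\beta_S$ lies in the affine space, and $r_i(\beta_S)=0$ for $i\in S$. Consider the polyhedron in this space on which each $r_i$ either vanishes or has the sign of $r_i(\beta_S)$. It is nonempty and contains no line, so it has a vertex $\beta_B$.

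Then $B\supset S$ and $|B\setminus S|=k$, and the residual signs of $\beta_B$ and $\beta_S$ agree outside $B$. Hence $|G(S)-P(B)|\le k$.

**Step 4: the case $m<n$.** Write $\rho_i=r_i(\beta_S)$ for $i\in[N]$. Each $\rho_i$ is a nonconstant affine function of its own target. For $i\in S$, this holds because the other training features span $\mathbb R^m$. By genericity, no $\rho_i$ vanishes.

The normal equations, in the directions that leave the clean predictions unchanged, give $\sum_{i\in S}\rho_i\psi_i=0$. Therefore the system

$$\sum_{i\in S}\alpha_i\psi_i=\omega,\qquad\alpha_i\rho_i\ge0\quad(i\in S)$$

is feasible: add a large multiple of $(\rho_i)_{i\in S}$ to any solution of the equation. A basic feasible solution is supported on a $d$-set $B\subset S$. Thus $I(S)=\sum_{i\in S}h_i\operatorname{sgn}\rho_i$ satisfies $|I(S)-D(B)|\le k$.

To compare $I$ with $G$, let $\tau_i=\operatorname{sgn}\rho_i$ for $i\in S$ and $\tau_i=-\operatorname{sgn}\rho_i$ otherwise. Let $\Omega(\beta)$ be the sum of squared residuals on the clean points. Near $\beta_S$, the convex function

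$$\Omega(\beta)+\sum_{i\le N}\big(\tau_ir_i(\beta)\big)_+^2$$

equals the strictly convex training loss. So $\beta_S$ is its unique minimizer. Consequently $\tau$ determines $\beta_S$, and then also $S=\{i:\tau_ir_i(\beta_S)>0\}$. Since $\sum_ih_i\tau_i=I-G$, at most $H_\lambda$ sets $S$ satisfy $|I-G|\ge\lambda$.

**Step 5: counting.** In either case, a given $B$ arises from at most $\binom Nk$ sets $S$. By (3), at most $3\binom NkH_\lambda$ sets satisfy $G>k+2\lambda$. Since $\binom{2s}s\ge4^s/(2\sqrt s)$,

$$\mathbb P(\mathcal R,\ G>k+2\lambda)\le Me^{-\lambda^2/(4s)},\qquad M=12\sqrt s\binom{2s}k.$$

Integrating this tail gives $\mathbb E[\mathbf 1_{\mathcal R}G_+^2]\le2k^2+32s(1+\log M)$. As $1+\log M\le6\Lambda$ and $k^2\le s\Lambda$, this is at most $200s\Lambda$. ∎

### A.3 Proof of Proposition 4.3

Let $y$ be uniform, let $g\sim\mathcal N(0,I_{m-1})$ be independent of it, and set $x=(y,g)$ and $\phi(x)=y\cdot(\kappa,g)$ with $\kappa>0$. Then $\mathcal R$ is almost sure, and $y\hat f(x)=\beta_0+\langle\beta,g\rangle$ is fitted to the targets $\xi_i=y_i\tilde y_i$. Their mean is $\bar\xi\ge\frac12$, and their centered vector $\xi^\perp$ satisfies $\|\xi^\perp\|^2\le4s$.

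As $\kappa\to\infty$, the intercept becomes unpenalized and the solution converges to

$$\beta=H^\dagger\xi^\perp,\qquad\beta_0=\bar\xi-\langle\beta,\bar g\rangle.$$

Here $H$ is the centered design. In an orthonormal basis of $\mathbf 1^\perp$, it is a standard Gaussian $(n-1)\times(m-1)$ matrix, independent of $\bar g$ and $\xi$. The accuracy is continuous at every $(\beta_0,\beta)\ne0$, so it suffices to analyze this limit and then take $\kappa$ large.

Rotation invariance and the mean of the inverse Wishart law give

$$\mathbb E\big[\|\beta\|^2\mid\xi\big]=\frac{\min(m,n)-1}{n-1}\cdot\frac{\|\xi^\perp\|^2}{k-1}\le\frac{4s}{k-1}.$$

Given $(\xi,\beta)$, the test margin $\bar\xi+\langle\beta,g-\bar g\rangle$ is Gaussian with mean at least $\frac12$ and variance at most $2\|\beta\|^2$. In particular, it is positive with probability at least $\frac12$.

By Markov's inequality, with probability at least $\frac12$ the ratio of this mean to the standard deviation is at least $\sqrt{(k-1)/(64s)}$. This proves the first claim. If $k/s\to\infty$, then $\beta\to0$ in probability, which proves the second. ∎

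### A.4 Proof of Theorem 4.4

Fix integers $J\ge4$ and $L\ge J^2$ with

$$J^{\varepsilon/5}\ge3200e,\qquad L^{\varepsilon/(32J)}\ge162e.$$

Put $w=\lceil\varepsilon n/4\rceil$, $u=n-w$ and $N=Ln$.

**Step 1: a finite pool.** For $i\le s$, the events $\{\tilde y_i=-y^*(x_i)\}$ are fair coins, independent of the inputs. At least $w$ of them occur, except with probability $e^{-s/8}$. Condition on such an outcome of the coins. Let $W$ consist of the first $w$ of these points, and $U$ of the other $u$ training points.

Add $N-n$ fresh inputs and shuffle. Given the resulting pool, $(U,W)$ is a uniformly random pair of disjoint subsets of $[N]$ with sizes $u$ and $w$.

Let $V\subset\mathbb R^N$ be the span of $1,y^*\phi_1,\dots,y^*\phi_m$ evaluated on the pool, and let $d=\dim V\le m+1$. Then $d\le2n$, and $u-d/2\ge\varepsilon n/5$ once $n\ge30/\varepsilon$. Call $(U,W)$ *feasible* if some $g^\circ\in V$ satisfies

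$$g^\circ=0\text{ on }W,\qquad0\le g^\circ\le2\text{ on }U,\qquad g^\circ\ge1\text{ elsewhere}.$$

On the event in the theorem, all fresh inputs satisfy $y^*\hat f\ge0$ with conditional probability at least $(1-\delta)^N$. In that case $1+y^*\hat f$ witnesses feasibility. The probability in the theorem is therefore at most

$$e^{-s/8}+(1-\delta)^{-Ln}\,\mathbb P\big((U,W)\text{ is feasible}\big).\tag{4}$$

We bound the last probability for a fixed pool. Choose $H\ge2$ so that each of the finitely many feasible pairs has a witness bounded by $H$. Define

$$Q_U=\{g\in V:\ 0\le g\le H\text{ on }[N],\ \ g\le2\text{ on }U\}.$$

This is a compact convex set with the constant $1$ in its interior relative to $V$. Let $\bar g$ be its centroid, and put $E_U=\{i:\bar g_i\le2\}\supset U$. Both $Q_U$ and $E_U$ are determined by $U$ and the pool.

**Step 2: $E_U$ is large.** Since $1\in V$, the set $E_U$ is the set of negative entries of a nowhere-zero vector in $V$. Extend $U$ uniformly at random to a set $R$ of size $Jn$, and note that $Jn\le N/J$.

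If $|E_U|\le N/J$, each added index avoids $E_U$ with conditional probability at least $1-2/J$. So $R\cap E_U=U$ with probability at least $(1-2/J)^{Jn}\ge16^{-n}$.

When this happens, $U$ is one of the sets counted by Lemma B.3 for the restriction of $V$ to $R$. Given $R$, the set $U$ is uniform among $\binom{Jn}u\ge J^u$ choices. Hence

$$\mathbb P(|E_U|\le N/J)\le16^n\,200^nJ^{d/2-u}\le e^{-n}.$$

**Step 3: $E_U$ contains many wrong labels.** If $|E_U|>N/J$, then $|E_U\setminus U|\ge N/(2J)$. Put $j=w/(8J)$. Given such a $U$, the variable $|W\cap E_U|$ is hypergeometric with mean at least $4j$. By Hoeffding's inequality, it is below $2j$ with probability at most $e^{-w/(8J^2)}$.

**Step 4: the volume argument.** Draw $G$ uniformly from $Q_U$, independently of $W$ given $U$. Let $Z=\{i\notin U:G_i<8/9\}$, and let $\mathcal H$ be the event that $Z\subset W$ and $|Z|\ge j$. Given $(U,G)$, the set $W$ is still uniform, so

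$$\mathbb P(\mathcal H)\le\Big(\frac w{N-u}\Big)^j\le L^{-j}.\tag{5}$$

Now fix a feasible pair with $|W\cap E_U|\ge2j$, and a witness $g^\circ\in Q_U$. By convexity, $\frac89g^\circ+\frac19Q_U\subset Q_U$, and $G$ lands in this set with probability $9^{-d}$. Conditionally on this event, $G=\frac89g^\circ+\frac19G'$ with $G'$ uniform in $Q_U$. Two facts follow.

- Outside $U\cup W$ we have $G\ge8/9$. Hence $Z\subset W$.
- For $i\in W\cap E_U$ we have $G_i=G_i'/9$, where $G'_i\ge0$ has mean at most $2$. Hence $i\notin Z$ with probability at most $1/4$.

By Markov's inequality, $Z$ contains at least half of $W\cap E_U$ with conditional probability at least $1/2$. Thus $\mathbb P(\mathcal H\mid U,W)\ge9^{-d}/2$. Comparing with (5),

$$\mathbb P\big((U,W)\text{ is feasible},\ |W\cap E_U|\ge2j\big)\le2\cdot81^nL^{-j}\le e^{-n}.$$

**Step 5: conclusion.** By Steps 2–4, the pair is feasible with probability at most $2e^{-n}+e^{-\varepsilon n/(32J^2)}$. Since $J$ and $L$ depend only on $\varepsilon$, the quantity (4) is at most $e^{-\delta n}$ for sufficiently small $\delta=\delta(\varepsilon)$ and all $n\ge n_0(\varepsilon)$. ∎

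### A.5 Proof of Proposition 4.5

Using a fixed Borel injection, we may assume $\mathcal X\subset[0,1]$. Take $\phi(x)=(1,x,\dots,x^{m-1})$ and $r=\min(m-2n-1,\lfloor\sqrt n\rfloor)$, so that $r\to\infty$. Let $q$ be a nonzero polynomial of degree at most $r$ whose sign makes the fewest training errors.

The expected training error of a fixed classifier is $\frac s{2n}$ plus $(1-\frac sn)$ times its clean error. The class has VC dimension at most $r+1=o(n)$. The VC inequality, applied separately to the clean and randomized points, shows that the clean error of $\operatorname{sgn}q$ approaches the best in the class. Finite unions of intervals approximate every Borel set in measure, so $\mathbb EA(q)$ tends to the Bayes accuracy.

The inputs are almost surely distinct. Let $\ell$ be the Lagrange interpolant of the training labels, and set

$$\hat f(x)=\ell(x)+Mq(x)\prod_{i\le n}(x-x_i)^2.$$

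This polynomial interpolates and has degree at most $m-1$. Let $2\rho$ be the smallest gap between training inputs. Choose $M$ so large that $\hat f$ and $q$ have the same sign on $[0,1]$, outside the open $\rho$-neighborhoods of the inputs and of the real roots of $q$. It remains to show that these neighborhoods have vanishing mass.

A fresh input within $\rho$ of a training input belongs to every closest pair among the $n+1$ points. At most two points have this property, so by exchangeability the event has probability at most $2/(n+1)$.

The neighborhoods of the roots form at most $r$ intervals, which contain at most $r$ training inputs in total. Their expected mass tends to zero by the VC inequality for unions of $r$ intervals. ∎

## B Additional Lemmas

**Lemma B.1.** *Let $z_1,\dots,z_{q+1}$ be i.i.d. with law $\mu$, and let $h\in L^2(\mu)$. Let $F$ be an antisymmetric function of $q\ge1$ variables with $|F|\le1$, and put $F_h=\int F(z_1,\dots,z_{q-1},z)h(z)\,d\mu(z)$. Then*

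$$\mathbb EF_h^2\le\frac{\|h\|_2^2}q,\qquad\mathbb E\Big(\sum_{i=1}^{q+1}(-1)^ih(z_i)F(z_{-i})\Big)^2\le(q+1)\|h\|_2^2.$$

*Proof.* Expand the square. Each diagonal term equals $\|h\|_2^2\,\mathbb EF^2$.

For $i<j$, move $z_j$ to the last position in $F(z_{-i})$, and $z_i$ to the last position in $F(z_{-j})$. This produces the signs $(-1)^{q-j+1}$ and $(-1)^{q-i}$. Integrating over $z_i$ and $z_j$ shows that the cross term equals $-\mathbb EF_h^2$.

The expected square is therefore $(q+1)\big(\|h\|_2^2\,\mathbb EF^2-q\,\mathbb EF_h^2\big)$. It is nonnegative, and both claims follow. ∎

We say that affine functions $r_1,\dots,r_N$ on $\mathbb R^d$, with linear parts $\psi_i$, are in *general position* if any $d$ of the $\psi_i$ are independent and no $d+1$ of the $r_i$ share a zero. For a $d$-set $B$, the *vertex* $\beta_B$ is the common zero of $(r_i)_{i\in B}$.

**Lemma B.2.** *Assume general position, and fix $\omega\in\mathbb R^d$ outside the span of any $d-1$ of the $\psi_i$. For a $d$-set $B$ write $\omega=\sum_{i\in B}\alpha_i\psi_i$. Put $\sigma_i(B)=\operatorname{sgn}\alpha_i$ for $i\in B$, and $\sigma_i(B)=\operatorname{sgn}r_i(\beta_B)$ otherwise. Then $B\mapsto\sigma(B)\in\{\pm1\}^N$ is injective.*

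*Proof.* The polyhedron $\{\beta:\sigma_ir_i(\beta)\ge0\text{ for all }i\}$ contains $\beta_B$. On it,

$$\langle\omega,\beta-\beta_B\rangle=\sum_{i\in B}\alpha_ir_i(\beta)\ge0,$$

with equality only at $\beta_B$. So $\sigma$ determines $\beta_B$ as the unique minimizer of $\langle\omega,\cdot\rangle$, and $B=\{i:r_i(\beta_B)=0\}$. ∎

**Lemma B.3.** *Let $J\ge2$ be an integer, let $1\le d\le2n$, and let $V\subset\mathbb R^{Jn}$ be a subspace of dimension at most $d$. At most $200^nJ^{d/2}$ sets of size at most $n$ have the form $\{i:g_i<0\}$ with $g\in V$ nowhere zero.*

*Proof.* Write the coordinates of $V$ as linear functions on $\mathbb R^d$. Perturb them to affine functions $r_i$ in general position, preserving one witness for each set. Each set then corresponds to a cell of the arrangement, and this cell has a vertex at which at most $n$ of the $r_i$ are negative. Let $v$ be the number of such vertices. Each belongs to $2^d$ cells, so there are at most $2^dv$ sets.

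Keep each index independently with probability $1/2$. With probability at least $2^{-d-n}$, a given one of the $v$ vertices becomes a vertex of the polyhedron $\{r_i\ge0\text{ for all kept }i\}$.

Apply Lemma B.2 to the kept functions. For each vertex of this polyhedron, one of $\pm\omega$ gives a sign vector with at most $d/2$ negative entries. Hence

$$2^{-d-n}v\le2\sum_{i\le d/2}\binom{Jn}i\le2J^{d/2}(1+1/J)^{Jn}\le2e^nJ^{d/2}.$$

Thus $2^dv\le2(32e)^nJ^{d/2}\le200^nJ^{d/2}$. ∎
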